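# THE TRANSFINITE RUNNING TIME OF THE PROJECTIVE METHOD FOR STRUCTURED CONVEX PROGRAMS

Claude

*Autonomous unpublished manuscript*

The projective method of Grigoriadis can converge to a nonoptimal point. This paper determines how deeply passages to the limit must be nested if the method is restarted whenever this happens. The programs considered have a strictly convex differentiable objective, a bounded polyhedral feasible region, and subproblems which are always feasible and have independent active constraints.

Suppose that there are $d$ coupling variables and that their matrix in the block constraints has rank $r\ge1$. For a semialgebraic or analytic objective the optimum is reached before the ordinal stage $\omega^{\rho+1}$, where $\rho=\min\{r+1,d\}$. No smaller ordinal suffices, even for quadratic programs with rational data. The bound holds throughout a Denjoy–Carleman class if and only if the class is quasianalytic. The method's acceleration procedure leaves these worst cases unchanged when $d\ge2$. If the gradient is Lipschitz, however, acceleration gives finite termination for almost every linear perturbation of the objective that retains the above assumptions.

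## 1. Introduction

Partitioning methods rest on the expectation that the work of coordinating the blocks of a large program depends on the amount of coupling between them, rather than on their size. Early examples are the methods of Dantzig and Wolfe [1] and of Rosen [2].

The projective method of Grigoriadis [3] alternates two minimizations. The first is over the block variables $x$, with the coupling variables $y$ fixed. The second is over $y$, while $x$ makes the least Euclidean change that keeps the active block constraints tight. An optional acceleration procedure adds earlier corrections of $x$ to the second problem as search directions.

The convergence theorem of [3] counts cycles, each of which may itself be an infinite process. The version that was programmed, [3, section 6], has no convergence theorem. This raises two questions. Does repeated passage to the limit ever lead to the optimum? If it does, is the depth of the nested limits controlled by the coupling alone?

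A small example shows that one limit is not enough. Consider

$$\min\{2y+\tfrac12y^2+\tfrac12(x-\tfrac12y)^2\mid -2\le x\le y,\ -1\le y\le1\}.$$

For $y>0$ the first minimization gives $x=y/2$, where no block constraint is active. The second therefore holds $x$ fixed, and it is stopped by the constraint $x\le y$. Each cycle halves $y$, and the iterates tend to $(0,0)$. At this point the constraint is active, so that one more cycle moves along it to the optimum $(-1,-1)$. The running time is the ordinal $\omega+1$.

Under the assumptions of section 2 we prove the following. Here $d$ is the number of coupling variables, $r\ge1$ is the rank of the coupling matrix, and $\rho=\min\{r+1,d\}$.

1. For semialgebraic or analytic objectives the running time is less than $\omega^{\rho+1}$, whatever the number and size of the blocks. For every integer $N$, some rational quadratic program needs more than $\omega^\rho N$ cycles. Thus coupling variables that are absent from the block constraints raise the exponent by exactly one, however many of them there are.
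2. The same bound holds in every quasianalytic Denjoy–Carleman class. In every other such class, a single coupling variable permits running times $\omega^{q+1}$ with $q$ arbitrarily large.
3. Acceleration does not improve the worst case in (1) when $d\ge2$, nor the unbounded exponents in (2). Yet for an objective with Lipschitz gradient it gives finite termination, from every starting point, for almost every linear perturbation that retains the assumptions. Without acceleration, nonoptimal limits occur for an open set of perturbations.

Convergence to a nonoptimal point, or jamming, is a classical difficulty of feasible direction methods (Zoutendijk [4], Wolfe [5]). The closest earlier work is that of Backman and Huynh [6], which followed Backman's study of chip-firing [7]. They restart the Ford–Fulkerson algorithm at its limits and place its worst running time on $m$ arcs between $\omega^{\lfloor m/25\rfloor}$ and $\omega^m$. Their lower bound uses irrational data and adversarial choices of path. Here the lower bounds involve no choices, and the exponent in (1) is exact and independent of the size of the program.

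We take the notion of running time and the counting argument of theorem 4.1 from [6]. Nested limits were also bounded through a drop in dimension by Bournez [8], for systems with piecewise constant derivatives. The use of linear perturbations follows Spingarn and Rockafellar [9].

Sections 2 and 3 state the problem and the method. Upper bounds are proved in section 4, and programs attaining them are built in section 5. Section 6 treats perturbed objectives. *Appendix 1* collects the facts needed about function classes. *Appendix 2* shows that the finiteness theorem of [3] fails for the unaccelerated algorithm for which it is stated.

## 2. The structured problem (*P*)

Let $x=(x_1,\dots,x_k)\in\mathbb R^n$, $y\in\mathbb R^d$ and $z=(x,y)$. A prime denotes transposition. The problem is

*P*: Minimize $f(x,y)=f_0(y)+\sum_{j=1}^kf_j(x_j,y)$ over

$$S=\{(x,y)\mid y\in Y,\ B'x+D'y\le h\}.\tag{2.1}$$

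Here $B$ is a block diagonal $(n,m)$-matrix and $D$ is a nonzero $(d,m)$-matrix. Their columns are $B_i$ and $D_i$, and $B_I$, $D_I$ are the submatrices with columns $i\in I$. We put

$$r=\operatorname{rank}D,\qquad \rho=\min\{r+1,d\}.\tag{2.2}$$

Three assumptions are made throughout. The first two are:

(A1) $Y$ is a polytope, $S$ is bounded, and $X(y)=\{x\mid(x,y)\in S\}$ is nonempty for every $y\in Y$.

(A2) $f$ is continuously differentiable and strictly convex on an open convex set containing $S$.

*Problem I (PI) at* $y$ is the minimization of $f(\cdot,y)$ over $X(y)$. Let $x(y)$ be its solution, $z(y)=(x(y),y)$ and $\varphi(y)=f(z(y))$. Let $I(y)$ be the set of block constraints that hold with equality at $z(y)$. The third assumption is the rank condition used in [3] to form the pseudoinverse.

(A3) For every $y\in Y$ the columns of $B_{I(y)}$ are linearly independent.

The Kuhn–Tucker multipliers $u\ge0$ of *PI*, which satisfy

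$$\nabla_xf(z(y))+B_{I(y)}u=0,\tag{2.3}$$

are then unique. We denote their support by $J(y)\subseteq I(y)$. The solution of *P* is written $z(y^*)$.

By Hoffman's theorem [10], a nonempty polyhedron with a fixed constraint matrix depends Lipschitz continuously, in the Hausdorff distance, on its right hand side. Hence $x(y)$ and $\varphi(y)$ are continuous on $Y$.

## 3. The method and its continuation

For a set $I$ indexing independent columns of $B$, let

$$R_I=D_I(B_I'B_I)^{-1}B_I',\qquad L_I=\{(-R_I'w,w)\mid w\in\mathbb R^d\},\tag{3.1}$$

with $R_\emptyset=0$. Since $R_IB_I=D_I$, a step in $L_I$ keeps the constraints in $I$ tight.

*Definition 3.1* ([3, section 6]): The *cycle* at $y^\alpha$ first solves *PI*. It then solves *Problem II (PII)*,

$$\min\{f(z)\mid z\in S,\ z-z(y^\alpha)\in L_{I(y^\alpha)}+(C^\alpha\times\{0\})\},\tag{3.2}$$

whose solution is $(x^{\alpha+1},y^{\alpha+1})$.

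In the *basic method*, $C^\alpha=\{0\}$. In the *accelerated method*, $C^\alpha=C_1^\alpha\times\dots\times C_k^\alpha$, starting from $C^0=\{0\}$. If block $j$ has the same active constraints at $z(y^{\alpha+1})$ as at $z(y^\alpha)$, then $C_j^{\alpha+1}$ is the span of $C_j^\alpha$ and the correction $x_j(y^{\alpha+1})-x_j^{\alpha+1}$. Otherwise $C_j^{\alpha+1}=\{0\}$. □

All subproblems are solved exactly, and activity is tested without a tolerance.

*Definition 3.2:* A *run* is a family $y^\alpha\in Y$, indexed by the ordinals $\alpha<\omega^\omega$, such that:

(a) $y^{\alpha+1}$ is obtained from $y^\alpha$ by one cycle;

(b) for each integer $\ell\ge0$, the point $y^{\alpha+\omega^{\ell+1}}$ is an accumulation point of the sequence $y^{\alpha+\omega^\ell t}$, $t=1,2,\dots$

At limit ordinals we put $C^\alpha=\{0\}$. An iterate of the form $y^{\alpha+\omega^\ell}$ is an *$\ell$-fold limit*. The *running time* $T$ is the least $\alpha$ with $y^\alpha=y^*$. □

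Two values of $\alpha$ giving the same ordinal $\alpha+\omega^{\ell+1}$ give sequences with a common tail. Condition (b) is therefore consistent, and runs exist by compactness. Our upper bounds hold for every choice of accumulation points. In our examples all the sequences in (b) converge.

*Lemma 3.1* (cf. [3, theorem 3.1]): If $z(y)$ minimizes $f$ over $S\cap(z(y)+L_{I(y)})$, then $y=y^*$.

*Proof:* Let $I=I(y)$ and $\tilde y\in Y$. For small $\epsilon>0$ the step in $L_I$ with $w=\epsilon(\tilde y-y)$ is feasible. Hence $(\nabla_yf-R_I\nabla_xf)'(\tilde y-y)\ge0$ at $z(y)$. By (2.3), the vector in the first parentheses equals $\nabla_yf+D_Iu$. These inequalities and (2.3) are the Kuhn–Tucker conditions for *P*. □

It follows that $\varphi(y^\alpha)$ decreases strictly until $y^*$ is reached, after which the run is constant. In particular, no nonoptimal point is visited twice.

*Lemma 3.2:* Let $\alpha_1<\alpha_2<\cdots$. Suppose that $y^{\alpha_t}\to p$ and that $I(y^{\alpha_t})=I$ for all $t$. Then, for either method:

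(a) $y^{\alpha_t+1}\to p$;

(b) $z(p)$ minimizes $f$ over $S\cap(z(p)+L_I)$;

(c) $J(p)\subseteq I\subseteq I(p)$.

*Proof:* Let $\hat z_t$ be the solution of (3.2) at stage $\alpha_t$. Since

$$\varphi(y^{\alpha_t})\ge f(\hat z_t)\ge\varphi(y^{\alpha_{t+1}}),$$

we have $f(\hat z_t)\to f(z(p))$. The midpoint of $z(y^{\alpha_t})$ and $\hat z_t$ is feasible for (3.2). Any accumulation point $\hat z$ of the $\hat z_t$ therefore satisfies

$$f\big(\tfrac12(\hat z+z(p))\big)\ge f(\hat z)=f(z(p)).$$

Strict convexity gives $\hat z=z(p)$, which proves (a).

Let $\tilde z\in S\cap(z(p)+L_I)$. By Hoffman's theorem it is the limit of points $\tilde z_t\in S\cap(z(y^{\alpha_t})+L_I)$. These satisfy $f(\tilde z_t)\ge f(\hat z_t)$, and (b) follows.

Continuity gives $I\subseteq I(p)$. It also shows, by (2.3), that $\nabla_xf(z(p))$ lies in the column space of $B_I$. By (A3), $J(p)\subseteq I$. □

*Corollary 3.1:* Let $p\ne y^*$ be an $(\ell+1)$-fold limit. Then $p$ is the limit of a sequence of nonoptimal $\ell$-fold limits with a common active set $I$. This set is a proper subset of $I(p)$, and lemma 3.2(b) holds for it.

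*Proof:* In definition 3.2(b), choose a subsequence which converges to $p$ and has a constant active set. Apply lemma 3.2. Equality $I=I(p)$ is excluded by lemma 3.1. □

The next lemma is essentially the observation on acceleration made in [3, section 5].

*Lemma 3.3:* If $I(y^t)$ is the same for all large finite $t$ in a run of the accelerated method, then $T$ is finite.

*Proof:* Call this set $I$. The subspaces $C^t$ are eventually nested, so $C^{t+1}=C^t$ for all large $t$. For such $t$ we have $x(y^{t+1})-x^{t+1}\in C^t$. Thus $z(y^{t+1})$ is feasible for (3.2) at stage $t$. Its value is at most $f(x^{t+1},y^{t+1})$, so it solves that problem. The feasible set of that problem contains $S\cap(z(y^{t+1})+L_I)$, and lemma 3.1 gives $y^{t+1}=y^*$. □

## 4. Upper bounds on the running time

The results of this section apply to both methods.

*Theorem 4.1:* If $|I(y)|\le q$ for all $y\ne y^*$, then $T\le\omega^{q+1}$. In particular, every run reaches the optimum.

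*Proof:* By corollary 3.1 and induction, a nonoptimal $\ell$-fold limit has at least $\ell$ active constraints. Every $(q+1)$-fold limit is therefore optimal. □

This bound grows with the blocks. To remove that dependence we restrict the objective. We call $f$ *tame* if its restriction to $S$ is definable in an o-minimal expansion of the real field (appendix 1). Semialgebraic functions, and functions analytic near $S$, are tame.

*Theorem 4.2:* If $f$ is tame, there is an integer $N$, depending only on *P*, such that every run satisfies

$$T\le\omega^\rho N<\omega^{\rho+1}.\tag{4.1}$$

*Proof:* We first confine the nonoptimal 1-fold limits to a set of dimension at most $r$. For $p\in Y$ consider the slice

$$S_p=\{(x,y)\in S\mid D'y=D'p\}=X(p)\times\{y\in Y\mid D'y=D'p\}.$$

Let $U$ be the set of $p\in Y$ for which $z(p)$ minimizes $f$ over $S_p$. This set is definable. Each slice has only one minimizer, so $p\mapsto D'p$ is injective on $U$. Hence $\dim U\le r$.

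Let $p$ be a nonoptimal 1-fold limit, and let $I$ be given by corollary 3.1. If $D'w=0$, then $R_I'w=0$ and $(0,w)\in L_I$. By lemma 3.2(b),

$$\nabla_yf(z(p))'(y-p)\ge0\quad\text{for all }y\in Y\text{ with }D'y=D'p.$$

Optimality in *PI* gives $\nabla_xf(z(p))'(x-x(p))\ge0$ for all $x\in X(p)$. Adding the two inequalities and using convexity, we obtain $p\in U$.

Next we show that each further limit lowers the dimension. The sets $Y_I=\{y\in Y\mid I(y)=I\}$ are definable and finite in number. Write $\operatorname{fr}Z=\overline Z\setminus Z$, and define

$$Z_1=U\cap\bigcup_I\operatorname{fr}Y_I,\qquad Z_{\ell+1}=\bigcup_I\operatorname{fr}(Z_\ell\cap Y_I).\tag{4.2}$$

The point $p$ in corollary 3.1 is approached from within $Y_I$ but does not belong to $Y_I$. By induction, every nonoptimal $\ell$-fold limit with $\ell\ge1$ lies in $Z_\ell$.

The frontier of a nonempty definable set has smaller dimension than the set. Thus $\dim Z_1\le\min\{r,d-1\}=\rho-1$, and $\dim Z_\ell\le\rho-\ell$. In particular $Z_\rho$ is finite.

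Put $N=|Z_\rho|+1$. If the iterates at the stages $\omega^\rho t$, $t=1,\dots,N$, were all nonoptimal, they would be $N$ distinct points of $Z_\rho$. This is impossible. □

*Remark 4.1:* For $d=1$ and tame $f$, the accelerated method has $T\le\omega$. Suppose instead that $p=y^\omega\ne y^*$. The strictly convex function $\varphi$ takes the value $\varphi(p)$ at no more than two points, and $y^{t+1}-y^t\to0$ by lemma 3.2(a). Hence $y^t\to p$. The approach is from one side, since $\varphi$ is strictly monotone near $p$. By o-minimality, $I(y)$ is constant on a small open interval on that side of $p$. Lemma 3.3 now gives a contradiction.

## 5. Programs which attain the bounds

All the examples have a single block, and in this section subscripts denote scalar components. Let

$$Y=[0,1]^r\times[-1,1]^{d-r}.$$

*Definition 5.1:* A *gate* is a pair $(i,s)$, where $i\in\{0,1,\dots,r\}$ and $s$ is a twice continuously differentiable function of $y$. Given finitely many gates $(i_j,s_j)$, $j\ge1$, introduce variables $x_0,x_1,\dots$ subject to

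$$|x_0|\le\Lambda,\qquad -\Lambda\le x_j\le y_{i_j},\tag{5.1}$$

where $y_0$ stands for the constant $0$. Write $\sigma_j=y_{i_j}-x_j$ for the slack of gate $j$. The *gate program* has the objective

$$f=K\sum_{i=1}^ry_i+\frac\kappa2\|y\|^2+\frac12\sum_{j\ge1}(\sigma_j-s_j(y))^2+\frac\gamma2(x_0-\psi)^2.\tag{5.2}$$

Here $\gamma>0$, and $\psi$ is a linear function of $y$ and the $\sigma_j$. Unless stated otherwise, $\gamma=1$ and $\psi=0$. □

*Lemma 5.1:* Positive integers $\Lambda,\kappa,K$ can be chosen so that (A1)–(A3) hold, gate $j$ is active at $z(y)$ exactly when $s_j(y)\le0$, and no other block constraint is active there. They can further be chosen so that a basic cycle takes $y$ to a point $y^+$ with

$$y_i^+=y_i-\min\big(\{y_i\}\cup\{s_j(y)\mid i_j=i,\ s_j(y)>0\}\big),\qquad i=1,\dots,r.\tag{5.3}$$

In particular, $y$ is nonoptimal if one of $y_1,\dots,y_r$ is positive. If all $s_j$ are affine, one may take $\kappa=1$.

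*Proof:* Without the bounds involving $\Lambda$, the solution of *PI* is $\sigma_j=\max\{s_j(y),0\}$ and $x_0=\psi$. Choose $\Lambda$ so that these bounds are slack at this solution for all $y\in Y$. The active columns of $B$ are then distinct unit vectors.

The Hessian form of $f$ is

$$\kappa\|dy\|^2+\sum_j(d\sigma_j-ds_j)^2+\gamma(dx_0-d\psi)^2-\sum_j(\sigma_j-s_j)\,dy'\,\nabla^2s_j\,dy.$$

For large $\kappa$ it is positive definite on a bounded convex neighbourhood of $S$. For affine $s_j$ the last sum vanishes, and $\kappa=1$ suffices.

A step in $L_{I(y)}$ keeps $\sigma_j=0$ for the active gates and leaves all other components of $x$ fixed. The constraints of *PII* are therefore $y+w\in Y$, together with $w_{i_j}\ge-s_j(y)$ for the gates with $i_j\ge1$ and $s_j(y)>0$. They describe a box.

For $i\le r$, the derivative of the objective of *PII* with respect to $w_i$ is $K$ plus a quantity bounded on $S$ independently of $K$. For large $K$ each such $w_i$ takes its lower bound, which is (5.3). Finally, a point which is moved by a cycle is not optimal. □

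A vector function $g(y)\in\mathbb R^r$ will be called a *rule*. It stands for the $r$ gates $(i,g_i)$, $i=1,\dots,r$.

*Theorem 5.1:* Let $1\le r\le d$ and $N\ge1$. There are a strictly convex quadratic program satisfying (A1)–(A3), with these values of $r$ and $d$, and a starting point, both rational, for which the basic method has $T>\omega^\rho N$. If $d\ge2$, the accelerated method has the same run.

*Proof:* Fix rational numbers $\frac12=\tau_0>\tau_1>\dots>\tau_N>0$.

For $d=1$ take the gates

$$\big(1,\ \tfrac12(y-\tau_\nu)\big),\qquad\nu=1,\dots,N,\tag{5.4}$$

and $y^0=\tau_0$. On $(\tau_\nu,\tau_{\nu-1}]$ each cycle halves the distance to $\tau_\nu$. Hence $y^{\omega N}=\tau_N$, which is not optimal.

For $d\ge2$ it suffices to treat $d=r+1$. If $d>r+1$, the remaining coupling variables enter only through $\|y\|^2$ and stay at zero. If $d=r$, we use the construction for rank $d-1$ and add the redundant constraint $x_0+y_d\le\Lambda+2$. This raises the rank to $d$ without changing $\rho$ or the run.

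*The program.* Write $y=(\eta,\zeta)$ with $\eta\in[0,1]^r$ and $\zeta\in[-1,1]$. Let $b_\ell\in\mathbb R^r$ have entry 2 in position $\ell$ and entry 1 elsewhere. These vectors form a basis, and we define coordinates $\xi_\ell$ by $\eta=\sum_{\ell=1}^r\xi_\ell b_\ell$. Put

$$a_0=a_1=\tfrac12b_1,\qquad a_\ell=\tfrac12b_\ell-\tfrac18b_{\ell-1}\quad(2\le\ell\le r).$$

All entries of these vectors lie in $[\frac14,1]$. The rules are

$$\zeta a_0,\qquad-\zeta a_0,\qquad\xi_\ell a_\ell\ \ (1\le\ell<r),\qquad(\xi_r-\tau_\nu)a_r\ \ (1\le\nu\le N).\tag{5.5}$$

Let $\sigma_+$ and $\sigma_-$ be the slacks of the first gates of the rules $\zeta a_0$ and $-\zeta a_0$. The first entry of $a_0$ is 1, so $\sigma_\pm=\max\{\pm\zeta,0\}$ at $z(y)$. We take $\kappa=1$ and

$$\psi=\zeta+\tfrac12\xi_1-\tfrac94\sigma_++\tfrac74\sigma_-,\qquad\gamma=1+2\|a_0\|^2.\tag{5.6}$$

The variable $\zeta$ does not occur in (5.1), and the coupling matrix has rank $r$.

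*One cycle.* Fix $\nu$, and put

$$\theta_0=|\zeta|,\qquad\theta_\ell=\xi_\ell\ \ (1\le\ell<r),\qquad\theta_r=\xi_r-\tau_\nu.$$

Let $\Gamma$ be the set of $y\in Y$ with

$$4\theta_{\ell-1}\le\theta_\ell\quad(1\le\ell\le r),\qquad0<\theta_r\le\tau_{\nu-1}-\tau_\nu.\tag{5.7}$$

The *type* of $y\in\Gamma$ is the least $\ell$ with $\theta_\ell>0$.

At a point of type $\ell$, one rule has the value $\theta_\ell a_\ell$. Every other rule is nonpositive, or equals $\theta_ia_i$ with $i>\ell$, or is a larger multiple of $a_r$ than $\theta_ra_r$. By (5.7), $\theta_\ell a_\ell$ is the least of the positive rules in every component. The vector $\eta-\theta_\ell a_\ell$ has nonnegative $\xi$-coordinates, and so is nonnegative. Hence (5.3) gives

$$\eta^+=\eta-\theta_\ell a_\ell.$$

It remains to find $\zeta^+$. At the solution of *PII*, all gates of the rules $\pm\zeta a_0$ have zero slack. Indeed, the active ones are kept tight, and if some are inactive then $\ell=0$ and the step exhausts their slack. By the choice of $\gamma$, the terms of (5.2) which depend on $\zeta^+$ are

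$$\frac\gamma2(\zeta^+)^2+\frac\gamma2(\zeta^+-\zeta+\Delta)^2,$$

where $\Delta$ is the change in $\frac12\xi_1-\frac94\sigma_++\frac74\sigma_-$ during *PII*. The minimizer is $\zeta^+=\frac12(\zeta-\Delta)$, provided that this number lies in $[-1,1]$, as it does in all the cases below.

If $\zeta>0$, then $\Delta=-\frac14\zeta+\frac94\zeta=2\zeta$. If $\zeta<0$, then $\Delta=\frac14\zeta+\frac74\zeta=2\zeta$. If $\zeta=0$, then $\Delta$ is half the change in $\xi_1$. The cycle thus has the effect shown in table 5.1.

Table 5.1. Coordinates changed by one cycle.

| Type | New values |
|---|---|
| $0$ | $\zeta^+=-\zeta/2,\quad\theta_1^+=\theta_1-\theta_0/2$ |
| $1$ | $\theta_1^+=\theta_1/2,\quad\zeta^+=\theta_1/8$ |
| $2$ | $\theta_2^+=\theta_2/2,\quad\theta_1^+=\theta_2/8,\quad\zeta^+=-\theta_2/32$ |
| $\ell\ge3$ | $\theta_\ell^+=\theta_\ell/2,\quad\theta_{\ell-1}^+=\theta_\ell/8$ |

Each line preserves (5.7). Each line also turns a nonpositive rule into a positive one, so the active set changes in every cycle. Consequently the accelerated method always has $C^\alpha=\{0\}$ and coincides with the basic method.

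*The limits.* We claim that from a point of type $\ell\ge1$, the next $\omega^{\ell+1}$ cycles lead to the point with $\theta_0=\dots=\theta_\ell=0$ and the other $\theta_i$ unchanged.

In a cycle of type 0 the difference $\theta_1-\theta_0$ is conserved. From a point of type 0, therefore, $\omega$ cycles lead to a point of type 1 in which $\theta_1$ has been replaced by $\theta_1-\theta_0$. From a point of type 1, it follows that $1+\omega=\omega$ cycles lead to a point of type 1 with $\theta_1$ multiplied by $3/8$. This proves the claim for $\ell=1$. Since $\omega+\omega^2=\omega^2$, the conclusion for $\ell=1$ holds also from a point of type 0.

Now let $\ell\ge2$. One cycle halves $\theta_\ell$ and leads to a point of type $\ell-1$, or of type 0 if $\ell=2$. By induction, the next $\omega^\ell$ cycles return all lower coordinates to zero. Each block of $1+\omega^\ell=\omega^\ell$ cycles thus halves $\theta_\ell$ and has no other effect. The claim follows on passing to the limit.

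For $\ell=r$ the claim says that $\omega^{r+1}$ cycles lead from $(\tau_{\nu-1}b_r,0)$ to $(\tau_\nu b_r,0)$. Starting from $y^0=(\tau_0b_r,0)$, the iterate at stage $\omega^{r+1}N$ is $(\tau_Nb_r,0)$, which is not optimal. □

Theorems 4.2 and 5.1 show that $\omega^{\rho+1}$ is the exact supremum of the running times of the basic method on tame problems, and of the accelerated method when $d\ge2$.

We next determine how much regularity the bound requires. Let $1=M_0\le M_1\le\cdots$ be a sequence such that $M_i/i!$ is logarithmically convex. The *Denjoy–Carleman class* $C\{M\}$ consists of the functions which are infinitely differentiable on a neighbourhood of $S$ and whose derivatives of each order $i$ are bounded there by $c^{i+1}M_i$, for some constant $c$. By the Denjoy–Carleman theorem, the class is quasianalytic exactly when

$$\sum_{i\ge0}M_i/M_{i+1}=\infty.\tag{5.8}$$

For example, (5.8) holds for $M_i=i!$ and fails for $M_i=(i!)^{1+\epsilon}$ with $\epsilon>0$.

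*Theorem 5.2:*

(a) If (5.8) holds, then (4.1) holds for every problem with $f\in C\{M\}$.

(b) If (5.8) fails, then for every $q\ge1$ there is a problem with $d=r=1$, $f\in C\{M\}$ and $|I(y)|\le q$ for $y\ne y^*$, on which a run of the basic method has $T=\omega^{q+1}$. With one more block variable, and at most $q+1$ active constraints at nonoptimal points, the accelerated method has the same running time.

*Proof:* Under (5.8) the function $f$ is tame, by appendix 1. This proves (a).

For (b), let $E_i$, $i=1,\dots,q+1$, be the set of sums of at most $q+1-i$ distinct numbers from $\frac12,\frac14,\frac18,\dots$ These sets are countable. They are compact, being continuous images of compact sets of binary sequences. We have

$$E_1\supset\dots\supset E_{q+1}=\{0\},$$

and for $i>1$ every point of $E_i$ is a limit from the right of points of $E_{i-1}$.

By lemma A.1 there are nonnegative functions $\chi_i\in C\{M\}$ with zero sets $E_i$. Take the gates $(1,s_i)$ with $s_i=\epsilon\chi_i$, where $\epsilon>0$ is so small that each $s_i$ has Lipschitz constant at most $\frac12$. The objective (5.2) belongs to $C\{M\}$, the optimum is at $y^*=0$, and at most $q$ gates are active when $y>0$. For $y>0$, (5.3) reads

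$$y^+=y-\epsilon\min\{\chi_i(y)\mid y\notin E_i\}.\tag{5.9}$$

By excluding countably many values of $\epsilon$, we may assume that

$$y\in E_1\setminus\{0\}\ \Longrightarrow\ y^+\notin E_1.\tag{5.10}$$

The run from $y^0=1$ is nonincreasing. We claim that if $y^\alpha\notin E_i$ and $p$ is the largest point of $E_i$ below $y^\alpha$, then

$$y^{\alpha+\beta}>p\quad\text{for all }\beta<\omega^i.\tag{5.11}$$

On the interval $(p,y^\alpha]$ we have $0<s_i(y)\le\frac12(y-p)$, so a single cycle cannot leave this interval. This proves (5.11) for $i=1$.

Let $i>1$, and suppose that the run is at some point of $(p,y^\alpha]$. By (5.10), after at most one cycle it is at a point $\tilde y$ of this interval outside $E_1$. The largest point $\tilde p$ of $E_{i-1}$ below $\tilde y$ exceeds $p$. By induction, the iterate $\omega^{i-1}$ cycles later is at least $\tilde p$. Since $1+\omega^{i-1}=\omega^{i-1}$, a block of $\omega^{i-1}$ cycles cannot leave $(p,y^\alpha]$. Neither can finitely many such blocks, and (5.11) follows.

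The case $i=q+1$, $\alpha=0$ gives $T\ge\omega^{q+1}$. Theorem 4.1 gives equality.

For the accelerated method, let $O$ be the union of the intervals $(y^{\beta+2},y^\beta)$ over the even ordinals $\beta<T$, where limit ordinals count as even. Among the iterates before stage $T$, this open set contains exactly those of odd index. Add a gate $(0,s)$, where $s\ge0$ is given by lemma A.1 and is positive exactly on $O$, and choose the constants of lemma 5.1 anew. Formula (5.9) is unchanged, but the new gate changes its state in every cycle. No direction is ever appended, and the run is the same. □

Part (b) also shows that theorem 4.1 is sharp for the basic method.

## 6. Perturbed objectives and the role of acceleration

In [3], acceleration is introduced to improve the speed of convergence, and safeguards against recurring active sets are said to be seldom necessary. The next theorem justifies the omission of safeguards for almost all linear terms, provided that acceleration is used.

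*Theorem 6.1:* Let (A1) and (A2) hold, and let $\nabla f$ be Lipschitz on $S$. Put $f_\pi(z)=f(z)+\pi'z$. There is a set $\mathcal N\subset\mathbb R^{n+d}$ of Lebesgue measure zero such that, if $\pi\notin\mathcal N$ and the problem with objective $f_\pi$ satisfies (A3), then:

(a) every run of the basic method has $T<\omega^2$;

(b) every run of the accelerated method reaches the optimum in finitely many cycles.

*Proof:* For the objective $f_\pi$, call $(p,I)$ a *stationary pair* if it satisfies conclusions (b) and (c) of lemma 3.2. We show that, for almost every $\pi$ for which (A3) holds, there are only finitely many stationary pairs and all of them have $I=J(p)$.

Given a stationary pair, put $J=J(p)$ and $A=I(p)$. Let $G$ be the face of $Y$ containing $p$ in its relative interior, and let $G^\perp$ be the orthogonal complement of its direction space. On $z(p)+L_I$, expressed in the variable $w$, a block constraint $i\notin I$ has the normal

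$$H_i=D_i-R_IB_i.$$

Among these constraints, those in $A\setminus I$ are tight at $w=0$. Stationarity therefore implies that, at $z(p)$,

$$\nabla_yf_\pi-R_I\nabla_xf_\pi\in\operatorname{span}\{H_i\mid i\in A\setminus I\}+G^\perp.$$

By (2.3), $\nabla_xf_\pi=-B_Ju_J$. Since $J\subseteq I$, we also have $R_I\nabla_xf_\pi=-D_Ju_J$. Hence $\nabla f_\pi(z(p))$ belongs to the subspace

$$V=\operatorname{span}\{(B_i,D_i)\mid i\in J\}+\{0\}\times\big(\operatorname{span}\{H_i\mid i\in A\setminus I\}+G^\perp\big).$$

The point $z(p)$ belongs to the polytope

$$W=\{(x,y)\in S\mid y\in G,\ B_A'x+D_A'y=h_A\}.$$

The columns of $B_A$ are independent, so $\dim W\le n-|A|+\dim G$. Also, $\dim V\le|J|+|A|-|I|+d-\dim G$. Thus

$$\dim(W\times V)\le n+d-|I\setminus J|.\tag{6.1}$$

Moreover, $\pi$ is the image of $(z(p),\nabla f_\pi(z(p)))$ under the Lipschitz map

$$\Psi:W\times V\to\mathbb R^{n+d},\qquad\Psi(z,v)=v-\nabla f(z).$$

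This map is determined by $(J,I,A,G)$ and does not otherwise depend on $\pi$. Only finitely many such maps occur.

If $I\ne J$, then by (6.1) the image of $\Psi$ has measure zero. If $I=J$, the domain of $\Psi$ has dimension at most $n+d$. By the area formula [11], the number of preimages of $\pi$ in any compact part of the domain is then an integrable function of $\pi$. Every preimage satisfies $\|v\|\le\|\pi\|+\max_S\|\nabla f\|$. Hence almost every $\pi$ has finitely many preimages. Let $\mathcal N$ be the union of these exceptional sets, and let $\pi\notin\mathcal N$.

Each iterate $y^{\omega t}$, $t=1,2,\dots$, belongs to a stationary pair by lemma 3.2. There are finitely many such pairs, and nonoptimal iterates are distinct. This proves (a).

For (b), suppose that $I(y^t)\ne I(y^{t+1})$ for infinitely many finite $t$. Along a subsequence we have $y^t\to p$, $I(y^t)=I$ and $I(y^{t+1})=\tilde I\ne I$. By lemma 3.2(a), also $y^{t+1}\to p$. Both $(p,I)$ and $(p,\tilde I)$ are then stationary pairs, so $I=J(p)=\tilde I$, a contradiction. The active set is therefore eventually constant, and lemma 3.3 applies. □

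*Remark 6.1:* The bound in (a) cannot be lowered. In the program (5.4), a small perturbation $\pi$ replaces $s_\nu$ by $s_\nu+\pi_\nu$, shifts the optimal $x_0$ by a constant, and adds a small affine function of $y$ to the objective. The proof of lemma 5.1 still applies, with $\tau_\nu-2\pi_\nu$ in place of $\tau_\nu$ for $\nu\ge1$. Thus the basic method has $T>\omega N$ for all $\pi$ in a neighbourhood of zero. For almost all of these same problems the accelerated method is finite. Theorem 6.1 gives no estimate of the finite number of cycles.

## Appendix 1

### Definable sets and Denjoy–Carleman classes

An expansion of the real field is *o-minimal* if every definable subset of the line is a finite union of points and intervals. Sets described by first order formulae in definable sets and real constants are again definable. We use the following facts (van den Dries [12, chapter 4]), with $\dim\emptyset=-\infty$.

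1. Dimension is monotone under inclusion and is preserved by definable bijections. The dimension of a finite union is the largest dimension of its members.
2. A definable set of dimension zero is finite.
3. If $Z$ is definable and nonempty, then $\dim(\overline Z\setminus Z)<\dim Z$.

The semialgebraic sets form an o-minimal structure. Rolin, Speissegger and Wilkie [13] proved that, for a sequence $M$ as in section 5 which satisfies (5.8), the restrictions to compact boxes of functions of class $C\{M\}$ near those boxes generate an o-minimal structure. The set $S$ can be covered by finitely many boxes inside any neighbourhood of it. Hence every $f\in C\{M\}$ is tame in this case. The choice $M_i=i!$ gives the analytic functions.

For every sequence admitted in section 5, $M$ is itself logarithmically convex, so that $M_iM_j\le M_{i+j}$. By Leibniz's rule $C\{M\}$ is an algebra, and it contains the polynomials. This justifies the assertion about (5.2) in theorem 5.2. The following lemma is a standard consequence of the construction of bump functions.

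*Lemma A.1:* Suppose that (5.8) fails. For every open set $O\subseteq\mathbb R$ there is an infinitely differentiable function $\chi\ge0$ which is positive exactly on $O$ and satisfies $|\chi^{(i)}|\le2^iM_i$ for all $i\ge0$.

*Proof:* We use [14, theorem 1.3.5]. If $\delta_0\ge\delta_1\ge\cdots$ are positive with finite sum, there is a smooth function $u\ge0$ with integral 1, supported in $[0,\sum\delta_i]$, such that

$$|u^{(i)}|\le2^i/(\delta_0\cdots\delta_i).$$

Take $\delta_0=\delta$ and $\delta_i=\min\{\delta,M_{i-1}/M_i\}$ for $i\ge1$. The sum tends to zero with $\delta$. For fixed $\delta$ we have $\delta_i=M_{i-1}/M_i$ for all large $i$, so $|u^{(i)}|\le c_\delta2^iM_i$ for some constant $c_\delta$.

After translation and division by $c_\delta$, we obtain for each point of $O$ a function which is positive at that point, is supported in $O$, and satisfies the required bounds. Countably many of these functions, $u_1,u_2,\dots$, have positivity sets covering $O$. Put $\chi=\sum_j2^{-j}u_j$. □

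## Appendix 2

### A numerical example for the algorithm with subcycles

The algorithm of [3, section 4] differs from definition 3.1. It records the active set $E$ at the start of a cycle. It then performs subcycles, in which *PI* holds the constraints of $E$ as equalities and *PII* uses $L_E$. The cycle ends when *PI* makes no correction. If this never happens, we let the cycle end at the limit of its subcycles.

It is asserted in [3, theorem 4.1] that, for convex problems with independent active constraints, the optimum is reached after finitely many cycles.

Take $d=r=2$, and put

$$a=2y_1-y_2-\tfrac12,\qquad b=2y_2-y_1-\tfrac12.$$

Consider the gate program with the two rules

$$\frac a{10}(3,1),\qquad\frac b{10}(1,3).$$

It is a strictly convex quadratic program with independent active constraints, and $y^*=(0,0)$. Gates held as equalities place no restriction on $w$. The proof of lemma 5.1 therefore gives (5.3) for a subcycle, with the gates of $E$ omitted, as long as the other gates have $s_j(y)>0$.

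Start at $y^0=(1,\frac34)$, where $a=\frac34$ and $b=0$. Then $E$ consists of the gates of the second rule. Each subcycle subtracts $\frac a{10}(3,1)$ from $y$, so that

$$(a,b)\ \longmapsto\ \big(\tfrac12a,\ b+\tfrac1{10}a\big).$$

Since $a$ and $b$ remain nonnegative, both components of $y$ remain at least $\frac12$, and the bounds of $Y$ do not interfere. Each *PI* restores a positive slack to the gates of the first rule, so the subcycles never stop. Their limit has $(a,b)=(0,\frac3{20})$.

The next cycle proceeds in the same way with the two rules exchanged. After $t$ cycles, one of $a,b$ is zero and the other is $\frac34\cdot5^{-t}$. There are thus infinitely many cycles, each with infinitely many subcycles, and they converge to the nonoptimal point $y=(\frac12,\frac12)$.

The argument in [3] assumes that the subcycles minimize $f$ over the face on which $E$ is tight. This is the step that fails: here every such face contains the optimum of *P*, and the subcycles never find it. The example says nothing against a variant in which the minimum over each face is actually computed.
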